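# Optimal designs with and without a density for symmetrized hyperspherical harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression by hyperspherical harmonics the uniform distribution is optimal, and implementable optimal designs are obtained by discretizing it. We ask whether an optimal design with a Lebesgue density still exists when the harmonics are symmetrized with respect to a sample symmetry and a crystal symmetry, as they are in texture analysis. If both symmetry groups are non-trivial, the uniform distribution is never $\Phi_p$-optimal, unless the model contains only constants. Nevertheless, if the orders of the groups are coprime, then in every sufficiently large degree there is a $\Phi_p$-optimal design with a strictly positive polynomial density. It yields optimal designs with equal weights and the smallest possible order of points. If both orders are even, then in every non-trivial model all optimal designs are concentrated on an algebraic set of measure zero. For orthorhombic samples these results cover all eleven proper point groups, and we also solve the eleven design problems of order four explicitly.

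## 1 Introduction

The orientation of a crystal in a sample is a rotation, and hence a pair of antipodal points on the unit sphere $\mathbb S_4\subset\mathbb R^4$. Functions of the orientation are invariant under the symmetries of the sample and of the crystal. They are therefore expanded in *symmetrized hyperspherical harmonics*, whose coefficients are estimated from experiments or simulations [see Bunge (1993), Mason and Schuh (2008) and Patala et al. (2012)].

Without symmetrization the design problem is well understood. The uniform distribution is optimal for all of Kiefer's $\Phi_p$-criteria. This was shown by Dette et al. (2005) for spherical harmonics, by Dette et al. (2019) in every dimension, and by Chakraborty et al. (2024) for compact Lie groups and homogeneous manifolds. In each case one first finds an optimal design with a density, and then replaces it by a cubature formula [see also Haines (2024)]. The first step rests on a transitive group of symmetries.

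For polynomial regression on other domains, optimal designs are usually computed numerically [see De Castro et al. (2019)]. A density appears only as a weak limit for growing degree [Bloom et al. (2010)], or after a change of the criterion [Henrion and Lasserre (2024)].

Symmetrized harmonics lie between these two situations. Dette et al. (2019, Section 4) considered an orthorhombic sample and an expansion of order four. They found that their discretization of the uniform distribution remains optimal for the point group 1, but not for the point group 2. This leaves open whether the first step of their construction can be repaired:

*Is there an optimal design with a density, possibly a non-uniform one, for symmetrized hyperspherical harmonics?*

We show that both answers occur, depending on the orders of the two groups. Section 2 contains the necessary background. In Section 3.1 we determine when the uniform distribution is optimal, and prove the main result: for coprime orders and large degree, a positive polynomial density is exactly optimal. To our knowledge, no such result was available without a transitive symmetry. Discrete optimal designs are derived in Section 3.2. In Section 3.3 we prove that no optimal density exists if both orders are even, and, for the $D$-criterion, if the groups are cyclic and their orders have a common factor. Section 4 applies these results to the crystallographic point groups and states the one family of groups that we leave undecided. Two technical results are proved in the Appendix.

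A design with constant prediction variance is a real analogue of a balanced metric in Kähler geometry. Our existence proof shares its general plan with Donaldson (2001): a nearly exact solution is combined with a quantitative bound for the linearized problem. Fixed points of a finite group are known to cause difficulties in that theory too [see Ross and Thomas (2011)]. No result from it is used here.

## 2 Optimal designs and symmetrized harmonics

### 2.1 Optimal design theory

Let $\sigma$ be the uniform distribution on $\mathbb S_m=\{x\in\mathbb R^m:|x|=1\}$. Let $V$ be an $N$-dimensional space of real polynomials on $\mathbb S_m$, and let $f=(f_1,\dots,f_N)^T$ be a basis that is orthonormal in $L^2(\sigma)$. We consider the model $E[Y|x]=f^T(x)\boldsymbol c$ with uncorrelated observations of equal variance. A design is a probability measure $\xi$ on $\mathbb S_m$, with information matrix
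$$M(\xi)=\int ff^T\,d\xi .$$
Thus $M(\sigma)=I_N$.

For $-\infty<p<1$ put $\varphi_p(t)=(t^p-1)/p$, with $\varphi_0=\log$. A design is $\Phi_p$-optimal in the sense of Kiefer (1974) if it maximizes $\operatorname{tr}\varphi_p(M(\xi))$. The cases $p=0$ and $p=-1$ are $D$- and $A$-optimality. We omit $p=-\infty$, because $\sigma$ is $E$-optimal whenever $V$ contains the constants.

The following facts are standard [see Pukelsheim (2006)]. Optimal designs exist, and by strict concavity they all have the same non-singular information matrix. If a compact group of isometries maps $V$ into itself, averaging over it turns an optimal design into an invariant optimal design. By the equivalence theorem, a design with non-singular information matrix $M$ is $\Phi_p$-optimal if and only if
$$\psi(x):=f^T(x)M^{p-1}f(x)\le\operatorname{tr}M^p\qquad\text{for all }x. \tag{2.1}$$
In this case equality holds on its support. We use two consequences.

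* The design $\sigma$ is optimal if and only if $K(x)=f^T(x)f(x)$ is constant.
* If the function $\psi$ of the optimal information matrix is not constant, then every optimal design is concentrated on the algebraic set $\{\psi=\operatorname{tr}M^p\}$, which has $\sigma$-measure zero. We then say that the optimal designs are *singular*.

### 2.2 Symmetrized hyperspherical harmonics

We identify $\mathbb S_4$ with the unit quaternions, and $\pm x$ with a rotation $g\in SO(3)$. The symmetries of the sample and of the crystal are finite groups $\Gamma_1,\Gamma_2\subset SO(3)$. Let $G\subset SO(4)$ consist of the maps $x\mapsto axb^{-1}$, where the unit quaternions $a$ and $b$ represent elements of $\Gamma_1$ and $\Gamma_2$. Note that $-I\in G$.

Let $\mathcal P_L$ be the space of even polynomials of degree at most $d=2L$ on $\mathbb S_4$, and let $V_L$ be its subspace of $G$-invariant elements. The symmetrized hyperspherical harmonics up to order $d$ form an orthonormal basis of $V_L$. Unless stated otherwise, $V=V_L$ from now on. We complexify these spaces when convenient.

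Let $D^l$ be the real irreducible representation of $SO(3)$ of dimension $2l+1$. Its complexification $\mathcal V_l$ carries an invariant bilinear form $(\cdot,\cdot)$ and a Hermitian inner product. We identify $a\otimes b\in\mathcal V_l\otimes\mathcal V_l$ with the function
$$g\mapsto\sqrt{2l+1}\,(a,D^l(g)b). \tag{2.2}$$
This is an isometry onto the hyperspherical harmonics of degree $2l$, and
$$V_L=\bigoplus_{l\le L}\mathcal V_l^{\Gamma_1}\otimes\mathcal V_l^{\Gamma_2},$$
where the superscripts denote invariant vectors. We write $F_j$ for the harmonic component of degree $2j$ of a function $F$.

For $|l-l'|\le j\le l+l'$ let $\pi_j:\mathcal V_l\otimes\mathcal V_{l'}\to\mathcal V_j$ be the real Clebsch–Gordan map, normalized by $\pi_j\pi_j^*=I$. The pointwise product of two functions (2.2) is
$$(a\otimes b)\cdot(a'\otimes b')=\sum_j\sqrt{\frac{(2l+1)(2l'+1)}{2j+1}}\;\pi_j(a\otimes a')\otimes\pi_j(b\otimes b'). \tag{2.3}$$

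For a unit vector $v\in\mathbb R^3$, the angular momentum operator $J_v$ on $\mathcal V_l$ has orthonormal eigenvectors $e_{v,\mu}$, with eigenvalues or *weights* $\mu=-l,\dots,l$. A vector is invariant under the cyclic group of order $r$ with axis $v$ if and only if all its weights are multiples of $r$. The maps $\pi_j$ add weights.

Finally, recall that a finite subgroup of $SO(3)$ of odd order is cyclic.

## 3 $\Phi_p$-optimal designs for symmetrized harmonics

### 3.1 Optimal designs with a density

We begin with the constant density.

**Theorem 3.1.** *Let $p\in(-\infty,1)$ and $L\ge0$. The uniform distribution is $\Phi_p$-optimal if and only if one of the groups $\Gamma_1,\Gamma_2$ is trivial or $N=1$.*

*Proof.* If one group is trivial, then $V_L$ is invariant under all left or all right translations, so $K$ is constant. The case $N=1$ is clear.

Otherwise, let $l\ge1$ be the largest index not exceeding $L$ for which $\mathcal V_l^{\Gamma_1}$ and $\mathcal V_l^{\Gamma_2}$ are both non-zero. By (2.3), $K_{2l}$ is a non-zero multiple of $s_{\Gamma_1}\otimes s_{\Gamma_2}$. Here $s_\Gamma=\sum_Y\pi_{2l}(Y\otimes Y)$, where $Y$ runs through a real orthonormal basis of $\mathcal V_l^\Gamma$. It suffices to show that $s_\Gamma\neq0$ for both groups.

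Realize $\mathcal V_l$ by the harmonic forms of degree $l$ on $\mathbb R^3$, restricted to the cone $\{z\in\mathbb C^3:z\cdot z=0\}$. Then $\pi_{2l}$ is proportional to multiplication, and $s_\Gamma$ is proportional to $\sum_YY(z)^2$.

If $|\Gamma|$ is even, we may assume that $\Gamma$ contains $\operatorname{diag}(-1,-1,1)$. This rotation maps $z=(i\cos t,i\sin t,1)$ to $\bar z$, so each $Y(z)$ is real. A non-zero $Y$ vanishes at only finitely many of these points. Hence $s_\Gamma\ne0$.

If $|\Gamma|$ is odd, then $\Gamma$ consists of rotations $R_\theta$ about one axis, say the third. On the cone, the reproducing kernel of $\mathcal V_l$ is a non-zero multiple of $(z\cdot z')^l$. Therefore $s_\Gamma$ is proportional to
$$\sum_{R_\theta\in\Gamma}(z\cdot R_\theta z)^l=z_3^{2l}\sum_{R_\theta\in\Gamma}(1-\cos\theta)^l,$$
which is not identically zero. $\square$

Now assume that $|\Gamma_1|$ and $|\Gamma_2|$ are coprime. If $axb^{-1}=\pm x$ for some $x$, then the rotations represented by $a$ and $b$ are conjugate. They have the same order, so both are trivial. Consequently,
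$$\text{no }\gamma\in G\setminus\{\pm I\}\text{ has the eigenvalue }1\text{ or }-1. \tag{3.1}$$

One of the two groups has odd order. After the substitution $x\mapsto x^{-1}$, if necessary, we may assume that $\Gamma_1$ is cyclic. Let $\mathbb T$ be the circle group of left multiplications by rotations about its axis (any axis if $\Gamma_1$ is trivial). This group commutes with $G$.

Let $W_L$ be the linear span of all products of two elements of $V_L$. For $F\in\mathcal P_{2L}$ define
$$\|F\|_*^2=\sum_{j=0}^{2L}\frac{\|F_j\|^2}{L\,(2L-j+1)^2},$$
where $\|\cdot\|$ is the norm of $L^2(\sigma)$. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm of a matrix. The letters $c,C$ denote positive constants that depend only on the groups and on $p$.

The following two lemmas are proved in the Appendix. The first is the central estimate. It says that whatever can be written as a quadratic form in the regression functions can be written so with small coefficients.

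**Lemma 3.1.** *Let the orders be coprime and let $L$ be sufficiently large. Every $\mathbb T$-invariant $F\in W_L$ has a representation*
$$F=f^TBf\qquad\text{with}\qquad\|B\|_{HS}\le C\|F\|_*.$$

**Lemma 3.2.** *If the orders are coprime, then $\|K-N\|_*\le CL^{-1/2}$.*

**Theorem 3.2.** *Let $|\Gamma_1|$ and $|\Gamma_2|$ be coprime, and let $p\in(-\infty,1)$. For every sufficiently large $L$ there is a $G$-invariant polynomial $w$ of degree at most $4L$ with*
$$\max_{x\in\mathbb S_4}|w(x)-1|\le CL^{-1/2},$$
*such that $w\,d\sigma$ is a $\Phi_p$-optimal design. In particular, (2.1) holds with equality at every point of the sphere.*

By Theorem 3.1, $w$ is not constant if both groups are non-trivial. For $p=0$, the last assertion says that the optimal design predicts the response with the same variance at every orientation.

*Proof.* Let $\xi$ be a $\mathbb T$-invariant optimal design. Put $T=M(\xi)-I_N$ and $X=\|T\|_{HS}$. For every $\mathbb T$-invariant $F\in W_L$, Lemma 3.1 gives
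$$\Big|\int F\,d(\xi-\sigma)\Big|=|\operatorname{tr}(BT)|\le CX\|F\|_*. \tag{3.2}$$

We first bound $X$. For $t>0$ we have
$$\varphi_p(t)\le(t-1)-c\min\{(t-1)^2,|t-1|\}.$$
The eigenvalues $\tau_i$ of $T$ satisfy $\sum_i\min\{\tau_i^2,|\tau_i|\}\ge\min\{X^2,X\}$. Since $\xi$ is at least as good as $\sigma$, we have $\operatorname{tr}\varphi_p(M(\xi))\ge0$, and hence
$$c\min\{X^2,X\}\le\operatorname{tr}T=\int(K-N)\,d(\xi-\sigma)\le CL^{-1/2}X .$$
The last step uses (3.2) and Lemma 3.2; note that $K-N$ is a $\mathbb T$-invariant element of $W_L$. For large $L$ it follows that $X\le CL^{-1/2}$.

Next, apply the Riesz representation theorem to the functional in (3.2), on the space of real $\mathbb T$-invariant elements of $W_L$ with norm $\|\cdot\|_*$. Let $H$ be the representing element, and put
$$h=\sum_{j=0}^{2L}\frac{H_j}{L(2L-j+1)^2}.$$
Then $h$ is invariant under $G$ and $\mathbb T$, and
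$$\int F\,d(\xi-\sigma)=\int Fh\,d\sigma,\qquad\sum_{j=0}^{2L}L(2L-j+1)^2\|h_j\|^2=\|H\|_*^2\le\frac CL. \tag{3.3}$$
Both signed measures in the first identity are $\mathbb T$-invariant. The identity therefore extends to all $F\in W_L$. Thus $w=1+h$ has integral one, and $\int ff^Tw\,d\sigma=M(\xi)$.

It remains to bound $h$. By $\mathbb T$-invariance, $h_j=a_0\otimes b$, where $a_0$ is the unit vector of weight zero about the axis of $\Gamma_1$. Now (2.2) gives $\max|h_j|\le\sqrt{2j+1}\,\|h_j\|$. By the Cauchy–Schwarz inequality and (3.3),
$$\max|h|^2\le\frac CL\sum_{j=0}^{2L}\frac{2j+1}{L(2L-j+1)^2}\le\frac CL .$$
For large $L$, $w$ is therefore a positive probability density with the optimal information matrix. Its support is the whole sphere, so equality holds everywhere in (2.1). $\square$

### 3.2 Discrete optimal designs

The density can be discretized without any loss of efficiency.

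**Corollary 3.1.** *Let $w$ be the density of Theorem 3.2, and let $d=2L$ be sufficiently large.*

*(i) Let $x_i$ and $\omega_i>0$ be the nodes and weights of any cubature formula for $\sigma$ that is exact up to degree $4d$. Then the design with weights $\omega_iw(x_i)$ at the points $x_i$ is $\Phi_p$-optimal.*

*(ii) For every integer $n\ge Cd^3$ there is a $\Phi_p$-optimal design with $n$ points of weight $1/n$.*

*Proof.* The entries of $ff^Tw$ have degree at most $4d$, which proves (i).

For (ii) we use the following theorem of Dai and Feng (2019). Let $w$ be a doubling probability density on the sphere, and suppose that every cap of radius $1/t$ has mass at least $\epsilon$. Then, for every $n\ge C'/\epsilon$, there is an equal-weight cubature formula for $w\,d\sigma$ with $n$ nodes that is exact up to degree $t$. The constant $C'$ depends only on the dimension and the doubling constant. In our case $1/2\le w\le3/2$, so the doubling constants are bounded and $\epsilon\ge cd^{-3}$ for $t=2d$. $\square$

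In (i) one may take the Gaussian product design of Dette et al. (2019, Theorem 3.2) for the order $2d$. Only its weights have to be changed. In (ii) no rounding is needed. The order $d^3$ cannot be lowered, since an optimal design needs at least $N\ge cd^3$ points.

### 3.3 Singular optimal designs

A single involution rules out a density, in every dimension and degree.

**Theorem 3.3.** *Let $V$ be a finite-dimensional space of real polynomials on $\mathbb S_m$ that contains a non-constant function. Suppose that all its elements are invariant under some $\tau\in O(m)$ with $\tau^2=I$ and $\tau\ne\pm I$. Then the $\Phi_p$-optimal designs are singular for every $p\in(-\infty,1)$.*

*In particular, this holds for $V_L$ if $|\Gamma_1|$ and $|\Gamma_2|$ are both even and $N>1$.*

*Proof.* Let $M$ be the optimal information matrix. The components $y_i$ of $M^{(p-1)/2}f$ form a real basis of $V$, and $\psi=\sum_iy_i^2$. Suppose that $\psi$ is constant.

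Choose unit vectors $u,u'$ with $\tau u=u$ and $\tau u'=-u'$. The trigonometric polynomial $y_i(u\cos t+u'\sin t)$ is even in $t$, so it is a real polynomial in $\cos t$. A sum of squares of real polynomials in one variable is constant only if each of them is constant. Hence each $y_i$ is constant on each of these great circles.

In particular $y_i(u)=y_i(u')$ for all such pairs, so the constant is the same for all the circles. They cover the sphere, and therefore every $y_i$ is constant. This contradicts the assumption on $V$.

For the last assertion, choose a half-turn in each group. These are represented by quaternions with $a^2=b^2=-1$, and we take $\tau x=axb^{-1}$. $\square$

A common axis of odd order is not detected by this argument. For cyclic groups it gives a different obstruction. Write $x=(z_1,z_2)\in\mathbb C^2$ and $u=|z_2|^2$. After an isometry we may assume that both groups act diagonally in these coordinates.

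**Theorem 3.4.** *Let $\Gamma_1$ and $\Gamma_2$ be cyclic of orders $q$ and $r$ with $\gcd(q,r)>1$, and let $L\ge1$. There are numbers $0=u_0<u_1<\dots<u_L=1$ such that every $D$-optimal design is concentrated on the sets $\{u=u_i\}$ and gives positive mass to each of them.*

*Proof.* The torus of diagonal unitary maps preserves $V_L$. Let $\xi$ be an optimal design invariant under this torus, and let $\rho$ be the distribution of $u$ under $\xi$.

Write $z^{(\alpha)}$ for $z^\alpha$ if $\alpha\ge0$, and for $\bar z^{-\alpha}$ otherwise. The space $V_L$ is the sum of the spaces
$$\{z_1^{(k-\mu)}z_2^{(k+\mu)}P(u):\deg P\le L-\max(|k|,|\mu|)\},\qquad k\in q\mathbb Z,\ \mu\in r\mathbb Z.$$
These are mutually orthogonal in $L^2(\xi)$. Therefore
$$\psi=\sum_{k,\mu}(1-u)^{|k-\mu|}u^{|k+\mu|}\sum_iP_{k,\mu,i}(u)^2,$$
where the $P_{k,\mu,i}$ are the orthonormal polynomials for $(1-u)^{|k-\mu|}u^{|k+\mu|}d\rho$, up to the stated degree. They exist because $M(\xi)$ is non-singular, and all their zeros lie in $(0,1)$.

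The number $k+\mu$ is divisible by $\gcd(q,r)$, so it is never $\pm1$. Hence only the terms with $k+\mu=0$ contribute to the derivative $\psi'(0)$ with respect to $u$. By the location of the zeros, each of these contributions is non-positive, and that of $P_{0,0,1}$ is negative. Thus $\psi$ is not constant.

We conclude with the counting argument of Guest (1958). The polynomial $N-\psi$ has degree at most $2L$ in $u$ and is non-negative on $[0,1]$. It vanishes on the support of $\rho$, which has at least $L+1$ points because $V_L$ contains all polynomials of degree $L$ in $u$. Interior zeros are at least double. So there are exactly $L+1$ zeros in $[0,1]$, and they include both end points. Every optimal design is concentrated on the corresponding sets, and must charge all of them to be non-singular. $\square$

## 4 Crystallographic point groups

An orthorhombic sample has the symmetry group $222$, of order four. Among the eleven proper crystallographic point groups, only $1$ and $3$ have odd order. Theorems 3.1–3.3 therefore give the following result.

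**Corollary 4.1.** *Consider an orthorhombic sample, a model with $N>1$, and $p\in(-\infty,1)$.*

*(i) For the point group $1$, the uniform distribution is $\Phi_p$-optimal for every $d$.*

*(ii) For the point group $3$, it is never $\Phi_p$-optimal. For all large $d$, a non-constant positive polynomial density is.*

*(iii) For the other nine point groups, the $\Phi_p$-optimal designs are singular for every $d$.*

For misorientations one has $\Gamma_1=\Gamma_2$. If this group is non-trivial and $N>1$, the $D$-optimal designs are singular by Theorems 3.3 and 3.4. Theorem 3.3 also covers the models with the additional grain exchange symmetry $x\mapsto x^{-1}$.

More generally, for large $d$ a $D$-optimal density exists if and only if the two orders are coprime, with one family of possible exceptions. **We do not decide the case where one group has odd order, the other is not cyclic, and the orders have a common factor.** Among the 66 unordered pairs of proper point groups this concerns four: the group $3$ paired with $32$, $622$, $23$ or $432$. We expect singular designs for these pairs.

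**Example 4.1.** Let the sample be orthorhombic and $d=4$. The non-constant regression functions are $\sqrt5\operatorname{tr}(EgHg^T)$. Here $E$ runs through an orthonormal basis of the traceless diagonal $3\times3$ matrices, and $H$ through an orthonormal basis of the $\Gamma_2$-invariant traceless symmetric matrices.

Let $e_3$ be the main axis of the crystal, and put
$$v=ge_3,\qquad t=\sum_iv_i^4-\tfrac13\le\tfrac23 .$$
The matrix $H=\sqrt{3/2}\,(e_3e_3^T-I/3)$ gives a vector $f_{(0)}$ of two functions. The traceless matrices supported on $e_3^\perp$ give a vector $f_{(2)}$ of four functions. A direct calculation shows that
$$|f_{(0)}|^2=\tfrac{15}2t,\qquad|f_{(2)}|^2=\tfrac{10}3+\tfrac52t. \tag{4.1}$$

For the point group $2$ we have $f^T=(1,f_{(0)}^T,f_{(2)}^T)$. Let $Z$ permute the coordinate axes cyclically, and let $R$ be the rotation by $\pi/3$ about $e_3$. The design with equal weights at the nine rotations $Z^iR^k$, $0\le i,k\le2$, has the information matrix $\operatorname{diag}(1,\frac52I_2,\frac54I_4)$. By (4.1), its function $\psi$ is increasing in $t$, and $t=2/3$ on its support. The design is therefore $\Phi_p$-optimal for every $p$. The same argument applies to the groups $3,4,6,32,422,622$, for which $f^T=(1,f_{(0)}^T)$.

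For the group $222$ we have $|f|^2=1+5(\sum_{i,k}g_{ik}^4-1)$. This is maximal at the 24 rotations of the cube. The uniform design on these rotations has the information matrix $\operatorname{diag}(1,\frac52I_4)$, so it also satisfies (2.1).

| Point group | $N$ | Optimal information matrix | $D$-efficiency of $\sigma$ |
|---|---|---|---|
| $1$ | 11 | $I_{11}$ | 100% |
| $2$ | 7 | $\operatorname{diag}(1,\frac52I_2,\frac54I_4)$ | 67.8% |
| $222$ | 5 | $\operatorname{diag}(1,\frac52I_4)$ | 48.0% |
| $3,4,6,32,422,622$ | 3 | $\operatorname{diag}(1,\frac52I_2)$ | 54.3% |
| $23,432$ | 1 | $1$ | 100% |

*Table 1: Optimal information matrices and efficiencies for an orthorhombic sample and $d=4$.*

The product design of Dette et al. (2019) has the same information matrix as $\sigma$. Its $D$-efficiency for the point group $2$ is thus $(1024/15625)^{1/7}\approx67.8\%$, below the value of 81% obtained by numerical search in the arXiv version of that paper.

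For the point group $3$, the function $\psi$ is not constant when $d=4$. The restriction to large degrees in Theorem 3.2 is therefore necessary.

## A Technical results

### A.1 Proof of Lemma 3.1

Regard the elements of $\mathcal P_L\otimes\mathcal P_L$ as functions $B(x,y)$ with the norm of $L^2(\sigma\otimes\sigma)$, and put $\Delta B(x)=B(x,x)$. On $V_L\otimes V_L$ this norm is the Hilbert–Schmidt norm of the coefficient matrix. We must find $B\in V_L\otimes V_L$ with $\Delta B=F$ and $\|B\|\le C\|F\|_*$.

**Step 1: representations without symmetry.** By (2.3), $\Delta\Delta^*$ acts on the harmonics of degree $2j$ as the scalar
$$\beta_j(L)=\sum_{\substack{l,l'\le L\\|l-l'|\le j\le l+l'}}\frac{(2l+1)(2l'+1)}{2j+1}.$$
We claim that
$$cL(2L-j+1)^2\le\beta_j(L)\le CL(2L-j+1)^2,\qquad0\le j\le2L. \tag{A.1}$$

For $j\ge L$ there are at most $(2L-j+1)^2$ terms, each at most $2L+1$. At least $(2L-j+1)^2/4$ of them have $l,l'\ge j/2$, and each of these is at least $L/2$.

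For $j<L$ there are at most $(L+1)(2j+1)$ terms, each at most $(2L+1)^2/(2j+1)$. At least $cL(j+1)$ of them have $l,l'\ge L/2$, and each of these is at least $L^2/(2j+1)$. This proves (A.1).

It follows that
$$\|\Delta B\|_*\le C\|B\|\qquad\text{for all }B\in\mathcal P_L\otimes\mathcal P_L. \tag{A.2}$$
Moreover, every $F\in\mathcal P_{2L}$ equals $\Delta B$ for some $B\in\mathcal P_L\otimes\mathcal P_L$ with $\|B\|^2=\sum_j\|F_j\|^2/\beta_j(L)$.

**Step 2: all but the highest degrees.** Put $\kappa=|G|-1$, and let $F\in\mathcal P_{2L-2\kappa}$ be $G$-invariant. Step 1, applied with $L-\kappa$ in place of $L$, gives $B_0\in\mathcal P_{L-\kappa}\otimes\mathcal P_{L-\kappa}$ with $\Delta B_0=F$ and $\|B_0\|\le C\|F\|_*$.

By (3.1), the polynomial
$$\chi(x,y)=\prod_{\gamma\in G\setminus\{I\}}x\cdot(I-\gamma)^{-1}(y-\gamma x)$$
is well defined. It has degree at most $2\kappa$ in each variable. It satisfies $\chi(x,x)=1$, and $\chi(x,\gamma x)=0$ for $\gamma\ne I$. (Such separating elements are a standard tool in the Galois theory of rings; see Chase et al. (1965).) The function
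$$B(x,y)=\frac1{|G|}\sum_{\gamma,\gamma'\in G}(\chi B_0)(\gamma x,\gamma'y)$$
belongs to $V_L\otimes V_L$, and $\|B\|\le C\|B_0\|$. On the diagonal only the terms with $\gamma=\gamma'$ remain, so $\Delta B=F$.

**Step 3: a lower bound in the highest degrees.** Let $2L-2\kappa<j\le2L$. In this step $\Gamma=\Gamma_2$. For each rotation axis of $\Gamma$ choose a unit vector $v$, let $r_v$ be the order of the axis, and put $L_v=r_v\lfloor L/r_v\rfloor$. Define
$$U_j=\{b\in\mathcal V_j^\Gamma:\text{ for every axis }v,\text{ all weights of }b\text{ about }v\text{ satisfy }|\mu|\le2L_v\}.$$
A vector in $\mathcal V_l^\Gamma$ with $l\le L$ has only weights $|\mu|\le L_v$ about $v$. Hence
$$\pi_j(\mathcal V_l^\Gamma\otimes\mathcal V_{l'}^\Gamma)\subset U_j\qquad\text{for }l,l'\le L. \tag{A.3}$$

Let $\Lambda=\{j-L,\dots,L\}$, which has at most $2\kappa$ elements. For $l\in\Lambda$ put $l'=j-l$, and let $\iota_l=\pi_j^*:\mathcal V_j\to\mathcal V_l\otimes\mathcal V_{l'}$. Let $\Pi_l$ be the orthogonal projection onto $\mathcal V_l^\Gamma$, and set
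$$S=\frac1{|\Lambda|}\sum_{l\in\Lambda}\iota_l^*(\Pi_l\otimes\Pi_{l'})\iota_l .$$
We show that, for large $L$,
$$\langle Sb,b\rangle\ge c\|b\|^2\qquad\text{for all }b\in U_j. \tag{A.4}$$

Since $\iota_lb$ is invariant under the diagonal action of $\Gamma$, we have $(\Pi_l\otimes\Pi_{l'})\iota_lb=(\Pi_l\otimes I)\iota_lb$. Every non-trivial rotation has exactly one axis, and so
$$|\Gamma|\,\Pi_l=I+\sum_v(r_v\Pi_{l,v}-I),$$
where $\Pi_{l,v}$ projects onto the weights about $v$ that are divisible by $r_v$. The operator $\iota_l^*(\Pi_{l,v}\otimes I)\iota_l$ is diagonal in the basis $e_{v,\mu}$. Therefore
$$|\Gamma|\langle Sb,b\rangle=\|b\|^2+\sum_v\sum_\mu(\theta_{v,\mu}-1)\,|\langle b,e_{v,\mu}\rangle|^2 \tag{A.5}$$
with numbers $\theta_{v,\mu}=\theta_{v,-\mu}\ge0$, which we now compute.

Let $\mu\ge0$, and call $i=j-\mu$ the *depth* of the weights $\pm\mu$. The squared modulus of the coefficient of $e_{v,l-s}\otimes e_{v,l'-i+s}$ in $\iota_le_{v,\mu}$ is
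$$\binom{2l}{s}\binom{2l'}{i-s}\Big/\binom{2j}{i}.$$
Let $Y_l$ be a random variable with this hypergeometric distribution in $s$. Then
$$\theta_{v,\mu}=\frac{r_v}{|\Lambda|}\sum_{l\in\Lambda}\Pr(Y_l\equiv l\bmod r_v).$$
We need three estimates.

*(a) Large depth.* A hypergeometric variable is distributed as a sum of independent Bernoulli variables [Vatutin and Mikhailov (1982)]. Hence $|Ee^{i\alpha Y_l}|\le\exp\{-(1-\cos\alpha)\operatorname{Var}Y_l\}$ for real $\alpha$, with the imaginary unit in the exponent on the left. For large $L$ the variance is at least one ninth of the depth. Expanding the indicator of a residue class in roots of unity gives, for each fixed $r$ and every depth $i\le j$,
$$\big|\,r\Pr(Y_l\equiv l\bmod r)-1\big|\le re^{-c_ri},\qquad c_r>0. \tag{A.6}$$
In particular, $\theta_{v,\mu}\ge1/2$ for all depths $i\ge i_0$, where $i_0\ge1$ does not depend on $L$.

*(b) Small depth.* Let $i<i_0$ and $\mu\le2L_v$. Choose $l=\max(L_v,j-L)\in\Lambda$ and $s=l-L_v\ge0$. Then $s\equiv l\bmod r_v$. Moreover,
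$$i-s=l'-(\mu-L_v)\ge0,$$
because $l'=\min(j-L_v,L)$ and $\mu\le\min(j,2L_v)$. As $L\to\infty$ with $i$ fixed, $Y_l$ converges to the binomial distribution with parameters $i$ and $1/2$. Thus $\Pr(Y_l=s)\ge2^{-i_0}$ for large $L$.

Together with (a), this shows that $\theta_{v,\mu}\ge c_0:=2^{-i_0}/(2\kappa)$ for every weight that can occur in $b$.

*(c) Different axes.* Let $v$ and $v'$ belong to different axes, and let $\mu,\mu'$ have bounded depth. The components of angular momentum orthogonal to $v$ give
$$\|J_{v'}e_{v,\mu}-(v\cdot v')\mu\,e_{v,\mu}\|^2\le j(j+1)-\mu^2=O(j).$$
Take the inner product with $e_{v',\mu'}$. Since $|\mu'-(v\cdot v')\mu|\ge cj$, we obtain $\langle e_{v,\mu},e_{v',\mu'}\rangle=O(j^{-1/2})$.

By (A.6), we can choose a fixed depth $i_1$ beyond which $|\theta_{v,\mu}-1|\le c_0/(4|\Gamma|)$. The number of vectors $e_{v,\mu}$ of depth at most $i_1$ is bounded, and by (c) their Gram matrix tends to the identity. The sum of $|\langle b,e_{v,\mu}\rangle|^2$ over these vectors is thus at most $(1+o(1))\|b\|^2$. Inserting these bounds in (A.5) gives
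$$|\Gamma|\langle Sb,b\rangle\ge\Big(1-(1-c_0)(1+o(1))-\frac{c_0}4\Big)\|b\|^2\ge\frac{c_0}2\|b\|^2 .$$
This proves (A.4).

**Step 4: removing the highest degrees.** Let $F\in W_L$ be $\mathbb T$-invariant, with highest non-zero component $F_j$, where $j>2L-2\kappa$. By (2.3) and (A.3), $F_j=a_0\otimes b$ with $b\in U_j$. As before, $a_0$ is the unit vector of weight zero about the axis of $\Gamma_1$. Also $\|b\|^2\le CL\|F\|_*^2$.

By (A.3) and (A.4), $S$ maps $U_j$ onto itself with a bounded inverse. The tensors
$$t_l=|\Lambda|^{-1}(\Pi_l\otimes\Pi_{l'})\iota_lS^{-1}b\in\mathcal V_l^{\Gamma_2}\otimes\mathcal V_{l'}^{\Gamma_2}$$
therefore satisfy $\sum_l\pi_jt_l=b$ and $\|t_l\|\le C\|b\|$.

For the first factor, project $\iota_la_0$ onto $\mathcal V_l^{\Gamma_1}\otimes\mathcal V_{l'}^{\Gamma_1}$. The projection has total weight zero, and its image under $\pi_j$ is $\eta_la_0$, where $\eta_l$ is its squared norm. By (A.6) with $r=|\Gamma_1|$ and depth $j$, we have $\eta_l\to1/|\Gamma_1|$. Dividing by $\eta_l$ gives a tensor $s_l$ of total weight zero with $\pi_js_l=a_0$ and $\|s_l\|\le C$.

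After reordering the tensor factors,
$$B=\sum_{l\in\Lambda}\sqrt{\frac{2j+1}{(2l+1)(2l'+1)}}\;s_l\otimes t_l$$
is an element of $V_L\otimes V_L$, and $\|B\|\le CL^{-1/2}\|b\|\le C\|F\|_*$. By (2.3), $\Delta B$ is $\mathbb T$-invariant and its highest component is $F_j$. Thus $F-\Delta B$ is a $\mathbb T$-invariant element of $W_L$ of smaller degree. By (A.2), $\|F-\Delta B\|_*\le C\|F\|_*$.

After at most $2\kappa$ repetitions the remainder belongs to $\mathcal P_{2L-2\kappa}$, and Step 2 completes the proof. $\square$

### A.2 Proof of Lemma 3.2

The reproducing kernel of $\mathcal P_L$ is the Gegenbauer polynomial $C^{(2)}_d(x\cdot y)$, where $d=2L$. Hence
$$K=\frac1{|G|}\sum_{\gamma\in G}k_\gamma,\qquad k_\gamma(x)=C^{(2)}_d(x\cdot\gamma x).$$
The terms with $\gamma=\pm I$ are constant, and $N$ is the mean of $K$. It therefore suffices to show that $\|k_\gamma\|_*^2\le C/L$ for $\gamma\ne\pm I$.

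By (3.1), the range of $x\cdot\gamma x$ is a compact interval $[\alpha-\beta,\alpha+\beta]\subset(-1,1)$. The polynomial $2C_d^{(2)}$ is the derivative of the Chebyshev polynomial $U_{d+1}$ of the second kind. So $|C^{(2)}_d|\le Cd$ on this interval, and $\|k_\gamma\|\le CL$. For each fixed $\delta>0$, the components with $j\le(1-\delta)d$ thus contribute at most $C_\delta L^2/L^3$ to $\|k_\gamma\|_*^2$.

We show that the other components are exponentially small if $\delta$ is small enough. Write $x\cdot\gamma x=\alpha+\beta Q(x)$, where $Q$ is a quadratic form with $|Q|\le1$ on the sphere. Expand in Chebyshev polynomials of the first kind:
$$C^{(2)}_d(\alpha+\beta u)=\sum_{i=0}^dc_iT_i(u).$$
Since $|C_d^{(2)}|\le Cd^3$ on $[-1,1]$, the Bernstein–Walsh inequality gives $|C^{(2)}_d(z)|\le Cd^3(2|z|+1)^d$ for all $z\in\mathbb C$. For $u=(\zeta+\zeta^{-1})/2$ with $|\zeta|=\varrho>1$, we have $2|\alpha+\beta u|+1\le\beta\varrho+4$.

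As $\beta<1$, we can fix $\varrho$ such that $\beta_1:=\beta+4/\varrho<1$. Cauchy's estimate then yields
$$|c_i|\le Cd^3\beta_1^d\varrho^{\,d-i}.$$
Choose $\delta>0$ with $\beta_1\varrho^\delta<1$. The sum of $|c_i|$ over $i>(1-\delta)d$ is exponentially small in $d$. The remaining terms $c_iT_i(Q(x))$ have no components with $j>(1-\delta)d$. This proves the lemma. $\square$
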